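# Passive Stochastic Gradient Algorithms without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In passive stochastic approximation, gradients are observed at points that the observer cannot choose. Kernel algorithms wait for these points to fall near the current estimate, which is exponentially rare in the dimension $N$. We show that this curse disappears for single-sample gradients of linear prediction losses, even when the loss and the sampling law are unknown. For convex Lipschitz losses and Gaussian sampling, the minimax number of observations for accuracy $\Delta$ is $\min\{\sqrt N\Delta^{-2},\Delta^{-3}\}$, up to absolute constants. A recursive algorithm with no bandwidth attains the dimension-free bound. Random sampling is not needed: one trajectory of any adaptive learner with steps of length at most $\eta$ determines cost differences on the convex hull of the trajectory, within a unit ball, to the sharp accuracy $\min\{N^{1/4}\eta^{1/2},\eta^{1/3}\}$. Finally, if the agent averages just two sample gradients before reporting them, the number of observations must be exponential in $\min\{N,\Delta^{-2}\}$.

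*Keywords.* passive stochastic approximation, minimax rate, curse of dimensionality, transfer learning, adaptive inverse learning, martingale chaining

## I. Introduction

An observer records the points $\theta_1,\dots,\theta_n\in\mathbb R^N$ at which an agent works, and the stochastic gradients $g_1,\dots,g_n$ of a cost $C$ that the agent computes there. The observer has no say in the choice of points. How many more observations does it need to minimize $C$ than if it could choose them?

The classical passive algorithm [2]–[5] discounts each gradient by a kernel of width $\mu$:
$$\alpha_{k+1}=\alpha_k-\varepsilon\,\mu^{-N}K\big((\theta_k-\alpha_k)/\mu\big)\,g_k. \tag{1}$$
Krishnamurthy and Yin [1] normalize these weights over a batch. Their aims are to handle large $N$, to remove the sampling law $\pi$ from the limit dynamics, and to recover the rate of ordinary stochastic approximation. Their analysis keeps $N$ fixed, and their kernel still measures distance in $\mathbb R^N$. For $\pi=\mathbf N(0,I_N)$, even a ball of radius $\sqrt N/2$ has probability at most $e^{-N/4}$. Some structure must be used, since general convex costs require exponentially many non-adaptive queries [6].

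We use the structure of the main example in [1], the passive least mean squares (LMS) algorithm:
$$C(\theta)=\mathbb E\,\ell(u^\top\theta),\qquad g_k=\ell_k'(u_k^\top\theta_k)\,u_k. \tag{2}$$
Here $z_k=(u_k,\ell_k)$ are independent copies of a pair $z=(u,\ell)$, consisting of a unit vector and a function on $\mathbb R$. Its law $P$ is unknown. The label and the length of the regressor are absorbed into $\ell$. The observer sees one slope of each $\ell_k$ and nothing else about it.

### Main Idea: Hyperplane-kernel Passive Algorithm

A nonzero gradient reveals $u_k$ up to sign, and the sample gradient is constant on each hyperplane orthogonal to $u_k$. So $\theta_k$ only has to be close to one hyperplane through the current estimate.

Split time into consecutive batches $I_1,I_2,\dots$ of length $L$, and let $\Pi_{\mathcal K}$ be the projection onto the constraint set. The algorithm is
$$\boxed{\ \alpha_{j+1}=\Pi_{\mathcal K}\Big(\alpha_j-\varepsilon\sum_{k\in I_j}\mathbf 1\{\tau_j(u_k)=k\}\,g_k\Big)\ } \tag{3}$$
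with the selection rule
$$\tau_j(u)=\operatorname*{arg\,min}_{l\in I_j}|u^\top(\theta_l-\alpha_j)|, \tag{4}$$
where ties go to the smallest index. A gradient is kept if its own point is the nearest in the batch, measured along its own direction. One update costs $O(L^2N)$ operations and a projection.

Our results concern Lipschitz losses and the unit ball $\mathbb B$. They are governed by
$$r_N(\eta)=\min\{N^{1/4}\eta^{1/2},\ \eta^{1/3}\}. \tag{5}$$

1. **Exact rate.** For convex losses and Gaussian sampling, the minimax excess cost is of order $r_N(1/n)$ for all $N\ge2$ and $n$. No non-adaptive choice of points does better. Algorithm (3) attains $n^{-1/3}$ in every dimension (Theorems 1–3).
2. **One trajectory suffices.** If the agent moves by steps of length at most $\eta$, under any adaptive rule, then $C$ is recovered up to an additive constant on the part of $\mathbb B$ inside the convex hull of its path. The uniform error is of order $r_N(\eta)$, which is sharp. The losses need not be convex (Theorems 2 and 3).
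3. **Averaging restores the curse.** If each report averages $b\ge2$ sample gradients, the excess cost in high dimension is at least of order $1/\sqrt{\log(nb)}$ (Theorem 7).

An observer who chooses the points needs order $\Delta^{-2}$ observations [7]. So passivity costs exactly a factor of order $\min\{\sqrt N,1/\Delta\}$ in sample size.

### Discussion

(i) The passive Langevin algorithms of [8], [9] also use $N$-dimensional kernels. Krishnamurthy and Snow [10] remove the kernel by Malliavin calculus, for an agent that follows a Langevin diffusion and whose second derivatives are observed. We know of no earlier dimension-free bound for the passive problem (2) with unknown loss.

(ii) That a single-sample gradient discloses its input is known from privacy research [11]. Given $u$, the scalar $u^\top\theta$ resembles a special regressor in econometrics, where spacings have been used in place of inverse densities [12]. It also resembles a continuous treatment in off-policy learning. There, the regret bound of Kallus and Zhou [13] for linear policies optimizes to $n^{-1/4}$, using value feedback, i.i.d. data with known sampling density, and a nonconvex minimization. Our weights need no density and allow adaptive agents.

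(iii) The condition that every relevant hyperplane meets a curve is Tuy's completeness condition in cone-beam tomography [14].

(iv) Our proofs use the standard analysis of projected stochastic gradients [7], chained PAC-Bayesian bounds in the spirit of [15], Assouad's method [16], and the classical fact that distinct laws can have equal convolution powers [17].

### Examples

Model (2) includes LMS, sign-error LMS, logistic regression, support vector machines and quantile regression. It also includes mixtures in which each agent has its own secret loss. Section VI treats the two applications proposed in [1]: mis-specified gradients and transfer learning.

### Organization

Section II gives the intuition. Section III analyzes algorithm (3). Section IV determines the minimax rate and proves the convex hull theorem. Section V treats averaged gradients, and Section VI gives the applications.

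## II. Informal Analysis of the Passive Algorithm

This section is motivation only and is not used in the proofs.

*1) Mean dynamics.* Fix the points of a batch. All the $z_k$ have the same law, and each direction selects exactly one index. The sum in (3) therefore has mean
$$\int \ell'\big(u^\top\theta_{\tau_j(u)}\big)\,u\,dP.$$
The nearest of $L$ random points on a line lies at distance of order $1/L$. So the limit differential equation is the projected form of $\dot\alpha=-\nabla C(\alpha)$, and the bias does not depend on $N$.

*2) Moving agents.* A hyperplane through a point of the convex hull of a continuous curve meets the curve. A slowly moving agent therefore passes close to every hyperplane that matters, even if it stays far from the point itself.

*3) The exponents.* Consider $d\le N$ orthogonal regressors and an optimum with coordinates $\pm d^{-1/2}$. About $n/d^{3/2}$ observations are informative about each sign. This suggests an error of $d^{-1/2}\min\{1,(d^{3/2}/n)^{1/2}\}$, whose maximum over $d$ is of order $r_N(1/n)$.

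## III. Convergence Analysis of the Recursive Algorithm

### Assumptions

Throughout, $c$ denotes positive absolute constants, and (A1) and (A2) are in force.

**(A1)** $\ell(t)=\int_0^t\ell'(s)\,ds$, where $\ell'(t)$ is jointly measurable in $(z,t)$, $|\ell'|\le1$, and $\ell'$ has total variation at most $2$.

**(A2)** There is a filtration $(\mathcal F_k)$ such that $\theta_k$ is $\mathcal F_{k-1}$-measurable, while $z_k$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and has law $P$. We write $\mathbb E_{k-1}$ for expectation given $\mathcal F_{k-1}$.

The following are used only where stated.

**(A3)** (Convexity.) $\ell'$ is nondecreasing.

**(A4)** (Random sampling.) The $\theta_k$ are i.i.d. with law $\pi$ and are $\mathcal F_0$-measurable. For some $\kappa>0$ we have $q(h)\ge\kappa h$ for $0<h\le2$, where
$$q(h)=\inf\big\{\pi(u^\top\theta\in J):\ |u|=1,\ J\subset[-1,1]\text{ a closed interval of length }h\big\}.$$

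**(A5)** (Moving agent.) $|\theta_{k+1}-\theta_k|\le\eta\le1$ for all $k$.

*Discussion of Assumptions.* Every convex 1-Lipschitz loss satisfies (A1) after subtracting $\ell(0)$. If a convex loss has slope at most $1$ in absolute value only on $[-1,1]$, the observer clips $g_k$ to length at most $1$. This gives a loss satisfying (A1) without changing $C$ on $\mathbb B$. After scaling, it covers LMS with bounded data.

(A2) says that the agent picks its point before drawing its sample. (A4) holds for $\mathbf N(0,I_N)$ with $\kappa=0.24$ in every dimension. (A5) holds for stochastic gradient descent with step size $\eta$.

Replacing $(u,\ell)$ by $(-u,\ell(-\,\cdot))$ if necessary, we take the first nonzero coordinate of $u$ to be positive. Then a nonzero $g_k$ determines $u_k$ and $\ell_k'(u_k^\top\theta_k)$. Zero gradients contribute nothing to any of our estimators.

### A. Dimension-free Convergence

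A *selection rule* is a map $u\mapsto\tau_j(u)\in I_j\cup\{\infty\}$ such that $\mathbf 1\{\tau_j(u)=k\}$ is jointly measurable in $u$ and $\mathcal F_{k-1}$. Rule (4) qualifies when the points of each batch are drawn before its samples. Put
$$d_j(u)=\min\{2,\ |u^\top(\theta_{\tau_j(u)}-\alpha_j)|\},$$
with $d_j(u)=2$ if $\tau_j(u)=\infty$.

**Theorem 1.** *Assume (A3). Let $\mathcal K\subset\mathbb B$ be closed and convex, fix $\alpha_1\in\mathcal K$, and run (3) with any selection rule and $\varepsilon=T^{-1/2}$. Then $\bar\alpha=T^{-1}\sum_{j\le T}\alpha_j$ satisfies*
$$\mathbb E\,C(\bar\alpha)-\min_{\mathcal K}C\le\frac4{\sqrt T}+\frac2T\sum_{j=1}^T\mathbb E\int d_j(u)\,dP. \tag{6}$$
*Under (A4), rule (4) gives*
$$\mathbb E\,C(\bar\alpha)-\min_{\mathcal K}C\le\frac4{\sqrt T}+\frac2{\kappa L}. \tag{7}$$
*Hence $n=TL=O(\kappa^{-1}\Delta^{-3})$ observations give accuracy $\Delta$ in every dimension.*

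### B. Proof of Theorem 1

For $s,s^*\in[-1,1]$ and all $t$,
$$\ell'(t)(s-s^*)\ge\ell(s)-\ell(s^*)-2\min\{|t-s|,2\}. \tag{8}$$
Indeed, convexity gives $\ell'(t)(t-s^*)\ge\ell(t)-\ell(s^*)$. Replacing $t-s^*$ by $s-s^*$, and $\ell(t)$ by $\ell(s)$, costs at most $|t-s|$ each. Also, both $\ell'(t)(s-s^*)$ and $\ell(s)-\ell(s^*)$ lie in $[-2,2]$.

Write the sum in (3) as $\hat g_j=\bar g_j+e_j$, where by (A2)
$$\bar g_j:=\sum_{k\in I_j}\mathbb E_{k-1}\big[\mathbf 1\{\tau_j(u_k)=k\}g_k\big]=\int_{\{\tau_j(u)<\infty\}}\ell'(u^\top\theta_{\tau_j(u)})\,u\,dP.$$
The term $e_j$ is a sum of martingale differences. It has mean zero given $\mathcal F_{(j-1)L}$, and
$$\mathbb E|e_j|^2\le\mathbb E\int\sum_{k\in I_j}\mathbf 1\{\tau_j(u)=k\}\,dP\le1.$$
Since $|\bar g_j|\le1$, we get $\mathbb E|\hat g_j|^2\le4$.

Let $\alpha^*$ minimize $C$ on $\mathcal K$. Integrating (8), and using $d_j=2$ where $\tau_j=\infty$, gives
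$$\bar g_j^\top(\alpha_j-\alpha^*)\ge C(\alpha_j)-C(\alpha^*)-2\int d_j\,dP.$$
The projection is nonexpansive, so
$$|\alpha_{j+1}-\alpha^*|^2\le|\alpha_j-\alpha^*|^2-2\varepsilon\,\hat g_j^\top(\alpha_j-\alpha^*)+\varepsilon^2|\hat g_j|^2.$$
Taking expectations and summing yields $T^{-1}\sum_j\mathbb E\,\bar g_j^\top(\alpha_j-\alpha^*)\le2/(\varepsilon T)+2\varepsilon$. Convexity of $C$ now gives (6).

Under i.i.d. sampling, $\alpha_j$ is independent of the points of batch $j$. For $h\le2$, some interval of length $h$ in $[-1,1]$ contains $u^\top\alpha_j$. Thus, for rule (4),
$$\mathbb E\,d_j(u)\le\int_0^2(1-q(h))^L\,dh\le\int_0^2e^{-Lq(h)}\,dh. \tag{9}$$
Under (A4) this is at most $1/(\kappa L)$, which proves (7). ∎

## IV. Minimax Rate and Reconstruction on the Convex Hull

### A. Main Results

We now estimate the whole cost. Fix $\mu,\sigma>0$ and an integer $m\ge1$. Say that time $k$ *visits* $(u,s)$ if $|u^\top\theta_k-s|\le\mu$. Set $w_k(u,s)=1/m$ if $k$ is among the first $m$ times that visit $(u,s)$, and $w_k(u,s)=0$ otherwise. The function $w_k$ is $\mathcal F_{k-1}$-measurable, and on every sample path
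$$\sum_kw_k(u,s)\le1,\qquad\int w_k(u,s)\,ds\le\delta:=2\mu/m. \tag{10}$$

Let $\Phi_\sigma$ be the distribution function of $\mathbf N(0,\sigma^2)$. Define
$$\hat C(\alpha)=\sum_{k=1}^n\ell_k'(u_k^\top\theta_k)\int w_k(u_k,s)\,\Phi_\sigma(u_k^\top\alpha-s)\,ds. \tag{11}$$
For $A\subset\mathbb B$, put
$$\operatorname{Err}(A)=\sup_{\alpha,\beta\in A}\big|\hat C(\alpha)-\hat C(\beta)-C(\alpha)+C(\beta)\big|,$$
with $\operatorname{Err}(\emptyset)=0$. A minimizer of $\hat C$ over any subset of $A$ has excess cost at most $\operatorname{Err}(A)$ on that subset. Let $\mathcal H$ be the convex hull of $\theta_1,\dots,\theta_n$.

**Theorem 2.** *Take $\sigma=r_N(\delta)$. Convexity is not assumed.*

*(a) Assume (A4) and $\kappa n\ge16$. With $m=\lceil\sqrt{\kappa n}\rceil$ and $\mu=2m/(\kappa n)$,*
$$\mathbb E\operatorname{Err}(\mathbb B)\le c\,r_N\big(1/(\kappa n)\big).$$

*(b) Assume (A5). With $m=1$ and $\mu=\eta/2$, for every $n$,*
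$$\mathbb E\operatorname{Err}(\mathcal H\cap\mathbb B)\le c\,r_N(\eta).$$

An *estimator* is a possibly randomized function $\hat\alpha\in\mathbb B$ of the data. Its *risk* is the supremum of $\mathbb E\,C(\hat\alpha)-\min_{\mathbb B}C$ over all $P$ satisfying (A1) and (A3).

**Theorem 3.** *Let $N\ge2$.*

*(a) Let $(\theta_1,\dots,\theta_n)$ have any fixed joint law and be independent of the samples. Then every estimator has risk at least $c\,r_N(1/n)$.*

*(b) For each $\eta\le1$, there is a deterministic path satisfying (A5), with $\mathcal H\supset\mathbb B$, for which every estimator has risk at least $c\,r_N(\eta)$.*

So both rates in Theorem 2 are optimal, with no logarithmic gap.

*Remark.* The hull cannot be enlarged. Suppose $\alpha$ is at distance $\rho>0$ from the hull of a given path. Choose $u$ and $a$ with $u^\top\theta_k\le a$ for all $k$ and $u^\top\alpha=a+\rho$. The slopes $\ell'=0$ and $\ell'(t)=\mathbf 1\{t>a\}$ give the same data and the same cost on $\mathcal H$. Their costs at $\alpha$ differ by $\rho$.

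For an arbitrary sampling law, the one-dimensional quantity $q$ decides whether the problem is tractable.

**Corollary 4.** *Let the points be i.i.d. from any $\pi$, independently of the samples, and let $\Delta\le1/2$. The least $n$ for which some estimator has risk at most $\Delta$ satisfies*
$$\frac1{2q(4\Delta)}\le n\le\frac{c\log(1/\Delta)}{\Delta^2\,q(\Delta/4)}.$$

### B. Proof of Theorem 2

Replace the $k$th term of (11) by its conditional mean given $\mathcal F_{k-1}$. By (A2), the result is
$$\bar C(\alpha)=\iint f_z(s)\,\Phi_\sigma(u^\top\alpha-s)\,ds\,dP,\qquad f_z(s)=\sum_kw_k(u,s)\,\ell'(u^\top\theta_k). \tag{12}$$
Note that $|f_z|\le1$. Call $(u,s)$ *covered* if it is visited at least $m$ times. Put
$$\Gamma(\alpha,\beta)=\int\operatorname{Leb}\{s\text{ between }u^\top\alpha\text{ and }u^\top\beta:\ (u,s)\text{ is not covered}\}\,dP.$$

**Lemma 5.** *On every sample path, for all $\alpha,\beta$,*
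$$|\bar C(\alpha)-\bar C(\beta)-C(\alpha)+C(\beta)|\le2\sigma+4\mu+\Gamma(\alpha,\beta).$$

*Proof.* Let $\Phi_0=\mathbf 1_{[0,\infty)}$. Since $\int|\Phi_\sigma-\Phi_0|=\sigma\sqrt{2/\pi}$, the difference $\bar C(\alpha)-\bar C(\beta)$ is within $2\sigma$ of $\int\!\int_{u^\top\beta}^{u^\top\alpha}f_z(s)\,ds\,dP$.

Let $V(t)$ be the variation of $\ell'$ on $(-\infty,t]$. The weights at a covered pair sum to one, so
$$|f_z(s)-\ell'(s)|\le V(s+\mu)-V(s-\mu)+\mathbf 1\{(u,s)\text{ is not covered}\}.$$
Finally, $\int[V(s+\mu)-V(s-\mu)]\,ds\le4\mu$ by (A1). ∎

It remains to bound the martingale $M_\sigma=\hat C-\bar C$ uniformly in $\alpha$. Define it for every $\sigma\ge0$, using the same weights. Let $Z\sim\mathbf N(0,I_N)$, and let $\mathbb E_Z$ denote averaging over $Z$ with the data fixed. Since $|u|=1$,
$$\mathbb E_ZM_\sigma(\alpha+tZ)=M_{\sqrt{\sigma^2+t^2}}(\alpha).$$
Put $\sigma_i=2^i\sigma$ and $D_i=M_0-M_{\sqrt3\sigma_i}$ for $i\ge0$. Then
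$$M_{\sigma_i}(\alpha)-M_{\sigma_{i+1}}(\alpha)=\mathbb E_ZD_i(\alpha+\sigma_iZ). \tag{13}$$
Also $|\nabla M_{\sigma_i}|\le2n\delta/\sigma_i\to0$. Hence increments and gradients of $M_\sigma$ are obtained by summing those of (13) over $i$.

**Lemma 6.** *Let $\nu$ be a nonrandom probability law on $\mathbb R^N$ and let $H>0$. Let $\Omega_i(\nu,H)$ be the supremum of $\int D_i\,d\rho-\int D_i\,d\tilde\rho$ over laws with $\mathrm{KL}(\rho\|\nu)\le H$ and $\mathrm{KL}(\tilde\rho\|\nu)\le H$. Then*
$$\mathbb E\,\Omega_i(\nu,H)\le4\sqrt{\delta\sigma_iH}+2\delta H.$$

*Proof.* The function $\chi=\Phi_0-\Phi_{\sqrt3\sigma_i}$ has $|\chi|\le1/2$ and $\int|\chi|=\sqrt{6/\pi}\,\sigma_i$. Thus $\int\chi^2\le\sigma_i$. For fixed $x\in\mathbb R^N$,
$$D_i(x)=\sum_k(Y_k-\mathbb E_{k-1}Y_k),\qquad Y_k=\ell_k'(u_k^\top\theta_k)\int w_k(u_k,s)\,\chi(u_k^\top x-s)\,ds.$$
By (10), $|Y_k|\le\delta$. By Cauchy–Schwarz and both parts of (10),
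$$\sum_k\mathbb E_{k-1}Y_k^2\le\delta\iint\sum_kw_k(u,s)\,\chi(u^\top x-s)^2\,ds\,dP\le\delta\sigma_i.$$
This bound holds on every sample path, which is why the agent may be adaptive.

For $|y|\le1$ we have $e^y\le1+y+y^2$. So for $|\lambda|\le1/\delta$,
$$\mathbb E_{k-1}\exp\big(\lambda Y_k-\lambda\mathbb E_{k-1}Y_k-\lambda^2\mathbb E_{k-1}Y_k^2\big)\le1.$$
Iterating gives $\mathbb E\,e^{\lambda D_i(x)}\le e^{\lambda^2\delta\sigma_i}$.

The Donsker–Varadhan inequality states that $\int\varphi\,d\rho\le\mathrm{KL}(\rho\|\nu)+\log\int e^\varphi d\nu$ for bounded $\varphi$. Applying it to $\pm\lambda D_i$, with $0<\lambda\le1/\delta$, gives
$$\lambda\,\Omega_i\le2H+\log\int e^{\lambda D_i}d\nu+\log\int e^{-\lambda D_i}d\nu.$$
By Jensen and Fubini, $\mathbb E\,\Omega_i\le2H/\lambda+2\lambda\delta\sigma_i$. Take $\lambda=\min\{1/\delta,\sqrt{H/(\delta\sigma_i)}\}$. ∎

*Completion of the Proof of Theorem 2.* Take $\nu_i=\mathbf N(0,(\sigma_i^2+1/N)I)$. For $|\alpha|\le1$, the formula for Gaussian relative entropy gives
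$$\mathrm{KL}\big(\mathbf N(\alpha,\sigma_i^2I)\,\big\|\,\nu_i\big)\le H_i:=\frac N2\log\Big(1+\frac1{N\sigma_i^2}\Big).$$
Put $x_i=\sqrt N\sigma_i$. Since $\log(1+y)\le\min\{y,4y^{1/4}\}$, we have
$$\sigma_iH_i\le2\sqrt N\min\{x_i^{-1},x_i^{1/2}\}.$$
Summing geometric series, and using $\sigma_i\ge\sigma$, gives
$$S:=\sum_i\sqrt{\sigma_iH_i}\le c\min\{\sigma^{-1/2},N^{1/4}\},\qquad\sum_iH_i\le S^2/\sigma.$$
For $\sigma=r_N(\delta)$, we have $\sqrt\delta\,S\le c\sigma$, whichever term attains the minimum in (5). By (13) and Lemma 6,
$$\mathbb E\sup_{\alpha,\beta\in\mathbb B}|M_\sigma(\alpha)-M_\sigma(\beta)|\le4\sqrt\delta\,S+2\delta S^2/\sigma\le c\sigma.$$
Together with Lemma 5, this gives, for $A=\mathbb B$ or $A=\mathcal H\cap\mathbb B$,
$$\mathbb E\operatorname{Err}(A)\le c\,r_N(\delta)+4\mu+\mathbb E\sup_{\alpha,\beta\in A}\Gamma(\alpha,\beta). \tag{14}$$

In case (a), $\delta=4/(\kappa n)$ and $\mu\le4/\sqrt{\kappa n}\le1$. For $|s|\le1$, the number of visits to $(u,s)$ is binomial with mean at least $n\kappa\mu=2m$. By Chebyshev's inequality, it is below $m$ with probability at most $2/m$. So the last term of (14) is at most $4/m$. Since $(\kappa n)^{-1/2}\le r_N(1/(\kappa n))$, part (a) follows.

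In case (b), $\delta=\eta$ and $\mu\le r_N(\eta)$. Let $\alpha,\beta\in\mathcal H$. Any $s$ between $u^\top\alpha$ and $u^\top\beta$ lies between $\min_ku^\top\theta_k$ and $\max_ku^\top\theta_k$. The sequence $u^\top\theta_k$ moves by at most $\eta$ per step, so it comes within $\eta/2$ of $s$. Hence $\Gamma(\alpha,\beta)=0$, and part (b) follows. ∎

### C. Proof of Theorem 3

In part (a), set $\eta=1/n$. Let $e_0,\dots,e_{N-1}$ be the standard basis, and put
$$d=\min\{N-1,\lfloor\eta^{-2/3}\rfloor\},\qquad h=\frac1{2\sqrt d},\qquad v_i=\frac{e_0+e_i}{\sqrt2}\quad(1\le i\le d).$$
For $|y_0|\le1/2$, let $n_i$ be the expected number of $k$ with $|v_i^\top\theta_k-y_0|\le h$. We first arrange that
$$\frac1d\sum_in_i\le\frac{20h}\eta. \tag{15}$$

In part (a), the left side has average at most $2hn$ over $y_0\in[-1/2,1/2]$. So some $y_0$ works.

In part (b), take $y_0=0$ and $x_0=-2\sum_{i=0}^{N-1}e_i$. Let $Q\ge3N$ be a multiple of $\eta$. For each $i=0,\dots,N-1$ in turn, the path goes from $x_0$ to $x_0+Qe_i$ and back, in steps of length $\eta$. Its hull is a simplex containing $[-1,1]^N$. Only the four legs along $e_0$ and $e_i$ contribute to $n_i$. Each contributes at most $2\sqrt2h/\eta+1\le5h/\eta$ points, since $h\ge\eta/2$. Thus (15) holds.

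Fix $\gamma=\min\{1/2,\sqrt{d\eta/(120h)}\}$. For $\omega\in\{\pm1\}^d$, define $P_\omega$ as follows. Draw $i$ uniformly from $\{1,\dots,d\}$ and a sign $\zeta$ with mean $\gamma\omega_i$. Set $u=v_i$ and, up to a constant, $\ell(t)=|t-y_0-h\zeta|$.

Given $i$, the function $x\mapsto\mathbb E|x-h\zeta|$ has minimum $h(1-\gamma)$ at $x=h\omega_i$. It is everywhere at least $h-\gamma\omega_ix$. The point $\sqrt2(y_0e_0+h\sum_i\omega_ie_i)$ lies in $\mathbb B$ and attains all $d$ minima. Therefore
$$C(\alpha)-\min_{\mathbb B}C\ge\frac{h\gamma}d\,\#\{i:\ \omega_i(v_i^\top\alpha-y_0)\le0\}. \tag{16}$$

Flipping $\omega_i$ affects observation $k$ only if $u_k=v_i$ and $|v_i^\top\theta_k-y_0|\le h$. The relative entropy between the two data laws is thus at most
$$\frac{n_i}d\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2n_i}d.$$
By Pinsker's inequality, their total variation distance is at most $t_i=\sqrt{3\gamma^2n_i/(2d)}$. By Jensen and (15), $d^{-1}\sum_it_i\le1/2$.

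For uniformly random $\omega$, the $i$th event in (16) holds at $\hat\alpha$ with probability at least $(1-t_i)/2$. So the risk is at least
$$h\gamma/4\ge c\min\{d^{-1/2},d^{1/4}\eta^{1/2}\}\ge c\,r_N(\eta).$$
The last step uses $\frac12\min\{N,\eta^{-2/3}\}\le d\le\eta^{-2/3}$. ∎

### D. Proof of Corollary 4

The function $q$ is nondecreasing. By (6) and (9), algorithm (3) has risk at most
$$4/\sqrt T+\Delta/2+4e^{-Lq(\Delta/4)}.$$
Taking $T=\lceil256/\Delta^2\rceil$ and $L=\lceil\log(16/\Delta)/q(\Delta/4)\rceil$ gives the upper bound.

For the lower bound, fix $u$ and $J=[a,a+4\Delta]\subset[-1,1]$. The losses $|t-a|$ and $|t-a-4\Delta|$ have excess costs whose sum is at least $4\Delta$ everywhere. They give the same data unless some $u^\top\theta_k$ lies in $J$. So the risk is at least $2\Delta\,(1-n\,\pi(u^\top\theta\in J))$. Risk at most $\Delta$ forces $n\,\pi(u^\top\theta\in J)\ge1/2$ for every $u$ and $J$. ∎

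## V. Averaged Gradients and the Return of the Curse

Averaging gradients reduces their variance, but it hides their directions. Suppose the agent reports
$$g_k=\frac1b\sum_{i=1}^b\ell_{k,i}'(u_{k,i}^\top\theta_k)\,u_{k,i},$$
where the $\theta_k\sim\mathbf N(0,I_N)$ and $z_{k,i}\sim P$ are all independent.

**Theorem 7.** *Let $b\ge2$ and $\Lambda=\log(10nb)$. If $N\ge1+4\Lambda$, every estimator has risk at least $c/\sqrt\Lambda$. Consequently, risk at most $\Delta$ requires*
$$nb\ge\tfrac1{10}\exp\big(\min\{(N-1)/4,\ c\Delta^{-2}\}\big).$$

*Proof.* We construct two costs with separated minimizers whose averaged gradients have almost the same law.

*Step 1. Two label distributions.* Let $p$ be the convolution of the densities $(1-\cos s)/(\pi s^2)$ and $e^{-|s|}/2$. Translate it so that its distribution function $F$ has $F(0)=1/3$. Then $0<p\le1/2$, $|p'|\le p$, and $p$ vanishes at infinity. Its spectrum (the support of its Fourier transform) lies in $[-1,1]$. Define
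$$F_\pm(s)=F(s)+\tfrac19p(s)\sin(8s\pm\varphi),\qquad\varphi=\pi\lfloor b/2\rfloor/b\in[\pi/3,\pi/2].$$
Since $0\le F_\pm'\le2p\le1$, these are distribution functions. With $a_0=p(0)/11$, they satisfy $F_+(0)\ge1/3+a_0$ and $F_-(0)\le1/3-a_0$.

*Step 2. Two costs.* Put $d=N-1$ and $h=1/(4\sqrt\Lambda)$. Let $\xi\sim\mathbf N(0,I_d)$, reset to zero if $|\xi|>2\sqrt d$, and let $\psi=(1,\xi/\sqrt d)$. Independently, let $y/h$ have distribution function $F_\pm$. The sample cost is
$$\tfrac15\max\{2(\psi^\top\theta-y),\ y-\psi^\top\theta\},$$
minus its value at $\theta=0$. It satisfies (A1) and (A3) because $|\psi|\le\sqrt5$. Call the expected costs $C_\pm$.

By Jensen, $C_\pm(a,x)\ge C_\pm(a,0)$ for $a\in\mathbb R$ and $x\in\mathbb R^d$. Moreover,
$$\tfrac{\partial}{\partial a}C_+(a,0)=\tfrac15\big(3F_+(a/h)-1\big)\ge\tfrac35(a_0-|a|/h).$$
By convexity, $C_+(a,0)\ge C_+(0,0)$ for $a\ge0$. Comparing with $(-a_0h,0)$ shows that every point with first coordinate $a\ge0$ has excess cost at least $0.3a_0^2h$ under $C_+$. The same holds for $a\le0$ under $C_-$. It therefore suffices to show that the two data laws are within $1/2$ in total variation.

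*Step 3. A band-limited substitute.* The Chernoff bounds for a chi-square variable give
$$\mathbb P(\chi_d^2\le d/4)\le e^{-d/4},\qquad\mathbb P(\chi_d^2\ge4d)\le e^{-d/4},$$
and $e^{-d/4}\le e^{-\Lambda}$. Condition on $\theta=(a,x)$ with $|x|\ge\sqrt d/2$, and put $B=|x|/(h\sqrt d)\ge2\sqrt\Lambda$.

Undo the truncation of $\xi$, which changes its law by at most $e^{-\Lambda}$ in total variation. Write $\xi=Xx/|x|+\xi^\perp$, where $X$ has the standard normal density $\phi$. A sample gradient equals $S\psi/5$, where $S=2$ with conditional probability $F_\pm(a/h+BX)$, and $S=-1$ otherwise.

Let $\varrho$ be the $L^2$-normalized projection of $\sqrt\phi$ onto the frequencies $[-B/2,B/2]$. Then $\varrho^2$ is a probability density with spectrum in $[-B,B]$. By Plancherel,
$$\langle\varrho,\sqrt\phi\rangle^2=\mathbb P(|X|\le B)\ge1-e^{-B^2/2}.$$
Hence
$$\tfrac12\int|\varrho^2-\phi|\le\tfrac12\|\varrho-\sqrt\phi\|_2\,\|\varrho+\sqrt\phi\|_2\le e^{-B^2/4}\le e^{-\Lambda}.$$
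Give $X$ the density $\varrho^2$. In total, the law of each sample gradient has changed by at most $2e^{-\Lambda}$.

*Step 4. Exact equality after averaging.* The sample gradient is a linear function of $(S,SX,S\xi^\perp)$. At frequency $(\omega_0,\omega,\omega^\perp)$, this vector has characteristic function
$$\sum_{s\in\{2,-1\}}e^{is\omega_0-s^2|\omega^\perp|^2/2}\int\varrho(t)^2\,\mathbb P_\pm(S=s\mid X=t)\,e^{is\omega t}\,dt.$$
The bounded functions $F$ and $p$ have spectrum in $[-1,1]$, in the sense of distributions. So $\varrho(t)^2F(a/h+Bt)$ and $\varrho(t)^2p(a/h+Bt)$ have spectrum in $[-2B,2B]$.

Expand the sine in $F_\pm$ into exponentials, which shift the spectrum by $\pm8B$. The characteristic function splits into five terms:

- One does not depend on the sign $\pm$, and vanishes unless $|\omega|\le2B$.
- Two come from $s=2$, and are supported on $\omega\in[3B,5B]$ and $\omega\in[-5B,-3B]$.
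- Two come from $s=-1$, and are supported on $\omega\in[6B,10B]$ and $\omega\in[-10B,-6B]$.

The supports are disjoint, so the $b$th power of the sum is the sum of the $b$th powers. Switching from $F_+$ to $F_-$ multiplies each of the last four terms by $e^{2i\varphi}$ or $e^{-2i\varphi}$. These are $b$th roots of unity. So in the modified model, the averaged gradient has exactly the same law under both signs.

For the original model, the two laws of $(\theta_k,g_k)$ are therefore within $(1+4b)e^{-\Lambda}\le1/(2n)$ in total variation. Summing over $k$ completes the proof. ∎

## VI. Examples: Mis-specified Gradients and Transfer Learning

### A. Mis-specified Stochastic Gradient

In the setting of [1, Sec. V], the algorithm requests a gradient at $\alpha_j$ and the agent evaluates it elsewhere. Let $\theta_k=\alpha_j+\varsigma W_k$ for $k\in I_j$, with independent $W_k\sim\mathbf N(0,I_N)$ drawn at the start of the batch.

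The half-normal law has increasing hazard rate, so $\mathbb P(|u^\top W_k|>t)\le e^{-t\sqrt{2/\pi}}$. Thus rule (4) has $\mathbb E\,d_j(u)\le\varsigma\sqrt{\pi/2}/L$. Under (A3), bound (6) gives
$$\mathbb E\,C(\bar\alpha)-\min_{\mathcal K}C\le\frac4{\sqrt T}+\frac{\sqrt{2\pi}\,\varsigma}L.$$
The bound is free of $N$, although each request is missed by a distance of about $\varsigma\sqrt N$.

### B. Transfer Learning from One Trajectory

The transfer problem of [1, Sec. VI] is to solve many constrained problems from one recorded data set. Theorem 2(b) does this at the optimal statistical rate for all constraint sets inside $\mathcal H\cap\mathbb B$. With more smoothing, plain gradient descent on $\hat C$ also solves them, at a slower rate that is still dimension-free.

**Theorem 8.** *Assume (A3) and (A5) with $\eta\le1/32$. In (11), take*
$$\sigma=\eta^{1/5},\qquad\mu=2\sigma\sqrt{2\log(1/\sigma)},\qquad m=\lfloor\mu/(2\eta)\rfloor,$$
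*and put $G=\Pi_{\mathbb B}\nabla\hat C$. There is a random variable $R$ with $\mathbb ER\le c\,\eta^{1/5}\sqrt{\log(1/\eta)}$ such that*
$$G(\alpha)^\top(\alpha-\beta)\ge C(\alpha)-C(\beta)-R\quad\text{for all }\alpha,\beta\in\mathcal H\cap\mathbb B. \tag{17}$$
*Let $\mathcal K\subset\mathcal H\cap\mathbb B$ be any nonempty closed convex set, possibly chosen after seeing the data. The average of $T$ projected iterates along $-G$, with step size $2/\sqrt T$, has excess cost at most $2/\sqrt T+R$ on $\mathcal K$.*

Each $w_k(u_k,\cdot)$ has at most $2k$ breakpoints. So $\nabla\hat C$ is an explicit combination of $O(n^2)$ normal distribution functions, and each iteration takes polynomial time apart from the projection.

*Proof.* We first treat $\bar C$. Let $\alpha,\beta\in\mathcal H\cap\mathbb B$ and suppose $n\ge m$. For each $u$, some $u^\top\theta_k$ is within $\eta/2$ of $u^\top\alpha$. So $m$ consecutive projections lie within $m\eta\le\mu/2$ of $u^\top\alpha$. Every $s$ with $|s-u^\top\alpha|\le\mu/2$ is therefore covered. For such $s$, $f_z(s)$ is an average of slopes $\ell'(t)$ with $|t-u^\top\alpha|\le3\mu/2$.

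By (12), $\nabla\bar C(\alpha)=\int\mathbb E_Xf_z(u^\top\alpha+\sigma X)\,u\,dP$, with $X$ standard normal. Since $\mathbb P(\sigma|X|>\mu/2)\le\sigma$, inequality (8) yields
$$\nabla\bar C(\alpha)^\top(\alpha-\beta)\ge C(\alpha)-C(\beta)-3\mu-4\sigma. \tag{18}$$
If $n<m$, then $|\alpha-\beta|\le\mu/2$, and (18) holds because $|\nabla\bar C|\le1$ and $C$ is 1-Lipschitz.

Next we bound $\nabla M_\sigma$. The derivative of (13) along a unit vector $v$ is
$$\frac1{\sigma_i}\mathbb E_Z\big[D_i(\alpha+\sigma_iZ)\,v^\top Z\big]=\frac1{\sqrt{2\pi}\,\sigma_i}\Big(\int D_i\,d\rho_+-\int D_i\,d\rho_-\Big).$$
Here $\rho_\pm$ is the law of $\alpha+\sigma_iZ$ after reweighting by $\sqrt{2\pi}\max\{\pm v^\top Z,0\}$. Under this reweighting, $Z$ has mean $\pm\sqrt{\pi/2}\,v$. For $|\alpha|\le1$, Jensen's inequality gives
$$\mathrm{KL}\big(\rho_\pm\,\big\|\,\mathbf N(0,\sigma_i^2I)\big)\le\log\pi+\frac1{2\sigma_i^2}+\frac{\sqrt{\pi/2}}{\sigma_i}\le2+\sigma_i^{-2}.$$
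Apply Lemma 6 and sum over $i$. Since $\delta\le8\eta$,
$$\mathbb E\sup_{\mathbb B}|\nabla M_\sigma|\le c\big(\delta^{1/2}\sigma^{-3/2}+\delta\sigma^{-3}\big)\le c\,\eta^{1/5}.$$

Because $\nabla\bar C\in\mathbb B$, we have $|G-\nabla\bar C|\le|\nabla M_\sigma|$. So (17) holds with $R=3\mu+4\sigma+2\sup_{\mathbb B}|\nabla M_\sigma|$. The last claim follows from the telescoping argument of Theorem 1, applied on each sample path with $|G|\le1$. ∎

## VII. Discussion

For single-sample gradients of linear prediction losses, the three aims of [1] can be met. Algorithm (3) has a dimension-free guarantee and does not use the sampling law. Estimator (11) attains the classical $n^{-1/2}$ rate in excess cost, with the unavoidable factor $N^{1/4}$. A passive observer needs the agent to cross hyperplanes, and a single slowly moving trajectory does so throughout its convex hull.

The upper bounds require the direction of each sample gradient to be observed. They do not cover the general additive noise model of [1], and Theorem 7 shows that they cannot extend to mini-batches of size two.

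One computational question remains open. Algorithm (3) is both efficient and optimal when $N\ge n^{2/3}$. For smaller $N$, and for a single trajectory, our optimal estimator minimizes the nonconvex function $\hat C$. We do not know whether those exact rates can be attained in time polynomial in both $N$ and $n$.
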